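\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem*{basicassumption}{Basic Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\QED}{\hfill{\it Q.E.D.}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Noise-Free Information Design in Networks\\ beyond Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies information design in strongly monotone games with linear best responses. The prior is any distribution with finite variance, and the designer's objective is smooth and strictly convex in each action, as weighted welfare is. We show that at every optimum the agents' actions jointly identify the state. If the agents' personal states have a joint density, the optimum is also unique and noise-free: after an increasing relabeling of each action, it is the gradient of a convex function. We then allow lower-dimensional states, assuming a separable objective and a connected network whose links have the same sign in both directions. A combinatorial condition determines exactly when every optimum is noise-free, whatever the strengths of the links and the objective. Gaussian priors turn out to be the worst case. Under strategic substitutes, one atomless idiosyncratic shock gives this guarantee if and only if the network is bipartite.
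\end{abstract}

\section{Introduction}

A designer who sends private signals to interacting agents faces two basic questions. Should the signals, taken together, reveal the state? And should they contain noise, that is, randomness beyond that of the state? \citet{MU}, henceforth MU, bring these questions into focus for linear best responses, a quadratic objective and a Gaussian state (LQG). They call an outcome \emph{state-identifiable} if the actions determine the state, and \emph{noise-free} if the state determines the actions. For a welfare-maximizing designer, they find that the optimum is state-identifiable. It is noise-free when the agents' personal states have a nonsingular covariance matrix, and it can be noisy when the state is common.

These findings come from a semidefinite program over covariance matrices, whose derivation uses normality. They leave open whether the two properties belong to the economics of the problem or to the Gaussian distribution. They also leave open, even for Gaussian priors, which networks call for noise when the state is neither common nor full-dimensional. This paper addresses both questions.

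We retain linear best responses, described by a matrix $Q$ with positive definite symmetric part. The vector $\theta$ of personal states may have any distribution with finite variance. The objective $v(a)$ has a Lipschitz gradient and is strictly convex in each action separately. Our first main result, Theorem~\ref{thm_main}, states that every optimal outcome satisfies
\begin{equation}\label{intro}
\theta_i=(Qa)_i+k_i(a_i)\bigl[(Q^\top\lambda(a))_i-\partial_i v(a)\bigr]
\quad\text{and}\quad
\lambda(a)\in\partial\phi(\theta).
\end{equation}
Here $\lambda(a)=(\lambda_1(a_1),\ldots,\lambda_n(a_n))$, each $\lambda_i$ is strictly increasing, each $k_i$ is nonnegative, and $\phi$ is convex. The first relation decodes the state from the actions, so state-identifiability needs no further assumption on the prior. The second gives $a_i=\lambda_i^{-1}(\partial_i\phi(\theta))$ whenever $\theta$ has a density. The optimum is then unique and noise-free. This is an analogue, for private persuasion in games, of the theorem of \citet{brenier} on optimal transport.

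Our second main result, Theorem~\ref{thm_network}, concerns states of any dimension. Suppose that the objective is additively separable, the network is connected, and each link is a complement in both directions or a substitute in both directions. Optimal noise can then move the actions only along certain sign patterns, which we call \emph{hidden modes}. A hidden mode is self-reinforcing within a group of agents, can cancel out for everyone else, and can be orthogonal to the directions in which the state varies continuously. If there is no hidden mode, the optimum is unique and noise-free. If there is one, then for every centered Gaussian prior with those directions of variation, some link strengths and welfare weights make a noisy outcome optimal.

The dimension of the state therefore does not settle the matter. Under strategic complements, an atomless common state excludes noise. Under strategic substitutes, a single atomless idiosyncratic shock is guaranteed to exclude it exactly when the network is two-colorable.

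The proofs use neither covariance matrices nor a dual program. We attach to an optimal outcome the equilibrium of an \emph{adjoint game}, in which all links are reversed and the states are the designer's marginal payoffs. This equilibrium prices the reactions of the whole network to a small change in information. We then test optimality by pooling two messages, splitting a message, and exchanging the recommendations of a group of agents between two draws.

\medskip
{\it Related literature.}
The closest work is MU, whose Corollaries 9 and 10 give state-identifiability, noise-freeness and uniqueness in the LQG case. The outcome-based approach is due to \citet{BM13,BM16}, and noise-free structures appear in \citet{BHM}. \citet{SY} certify optimality in concave games with multipliers that depend on an agent's own action. Our $\lambda_i$ are multipliers of this kind, constructed from an arbitrary optimum.

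For one receiver and a product objective, \citet{RS} show that posterior means are ordered and that pooled states lie on downward-sloping lines. \citet{KX} and \citet{DK} treat general priors, and the former also obtain deterministic solutions, uniqueness, and a connection with quadratic optimal transport. Our pooling and splitting arguments adapt these ideas to a game, where the variables an agent forecasts are themselves chosen by the designer. \citet{MCS} relate optimal public signals to transport maps. \citet{ABS} relate private persuasion without strategic interaction to multi-marginal transport.

\citet{PV} give graph conditions for deterministic solutions of multi-marginal transport, and our exchange of coordinates resembles their Lemma 2.1. In our problem the action marginals are endogenous and obedience must be preserved. Hidden modes are related to the null-vector argument behind positive semidefinite zero forcing \citep[Theorem 3.5]{barioli10}; see \citet{GB} for zero forcing with signs. We show that such a combinatorial obstruction governs a nonlinear problem, and that it is the only one.

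\medskip
{\it Organization.}
Section~\ref{sec_ex} gives an example and Section~\ref{sec_model} the model. Section~\ref{sec_main} derives \eqref{intro}, and Section~\ref{sec_nfsi} draws its consequences. Section~\ref{sec_network} contains the network characterization. Section~\ref{sec_disc} discusses the scope of the results. Proofs are in the Appendix.

\section{Leading example}\label{sec_ex}

Three agents are linked in a triangle of strategic substitutes. Only agent 1 has an uncertain return, a centered Gaussian variable $\theta_1$. Given signals $\eta_i$, the best responses are
\[
a_1=\E\bigl[\theta_1-\tfrac19(a_2+a_3)\mid\eta_1\bigr],\quad
a_2=\E\bigl[-\tfrac45a_1-\tfrac12a_3\mid\eta_2\bigr],\quad
a_3=\E\bigl[-\tfrac45a_1-\tfrac12a_2\mid\eta_3\bigr].
\]
The designer maximizes utilitarian welfare, which is proportional to $\E|a|^2$. Let $x_i$ be the expression inside the $i$-th expectation minus $a_i$, so that $\E[a_ix_i]=0$ in equilibrium. Expanding both sides verifies that
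\[
|a|^2+\tfrac{18}{5}a_1x_1+2a_2x_2+2a_3x_3
=\tfrac{81}{40}\theta_1^2-\tfrac85\bigl(a_1-\tfrac98\theta_1\bigr)^2-(a_1+a_2+a_3)^2 .
\]
An equilibrium is thus optimal if the last two squares vanish. In that case $x_1=0$ and $x_i=-\frac{3}{10}a_1-\frac12a_i$ for $i=2,3$. Consider the recommendations
\[
a_1=\tfrac98\theta_1,\qquad a_2=-\tfrac12a_1+\zeta,\qquad a_3=-\tfrac12a_1-\zeta,
\]
where $\zeta$ is an independent centered Gaussian variable with variance $\Var[a_1]/20$. Each $x_i$ is uncorrelated with $a_i$, so the recommendations are obeyed and are optimal. No linear function of $\theta_1$ is optimal: $a_2$ and $a_3$ would each have to equal $0$ or $-\frac35a_1$, and could not sum to $-a_1$. Hence every Gaussian optimum is noisy.

The noise has the sign pattern $(0,1,-1)$. The movements of agents 2 and 3 reinforce each other, and they cancel in the return of agent 1.

Now delete any one link. Corollary~\ref{cor_network} will show that the optimum becomes unique and noise-free. This holds for all admissible strengths of the two remaining links, all positive welfare weights, and every atomless distribution of $\theta_1$ with finite variance.

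\section{Model}\label{sec_model}

Write $[n]=\{1,\ldots,n\}$, $e_i$ for the $i$-th unit vector, $\1$ for the vector of ones, $|\cdot|$ for the Euclidean norm, and $\|z\|=(\E|z|^2)^{1/2}$. For $C\subseteq[n]$, let $\R^C$ be the span of $\{e_i:i\in C\}$ and let $z_C$ be the projection of $z$ onto it. Signs of vectors are taken entrywise, with $\sgn 0=0$. Convergence in the Wasserstein metric $W_2$ is equivalent to weak convergence together with convergence of second moments.

\subsection{Setup}

Agent $i\in[n]$ chooses $a_i\in\R$ and receives
\[
u_i(a,\theta)=\Bigl(\theta_i-\sum_{j\ne i}q_{ij}a_j\Bigr)a_i-\frac{q_{ii}}{2}a_i^2 .
\]
Let $Q=[q_{ij}]$, and let $\mu$ be the prior distribution of $\theta\in\R^n$. The designer commits to a joint distribution of the state and private signals $\eta_1,\ldots,\eta_n$, and maximizes $\E v(a)$. The following is assumed throughout.

\begin{basicassumption}
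There is $c>0$ such that $z^\top Qz\ge c|z|^2$ for all $z\in\R^n$. The prior has finite second moments. The function $v:\R^n\to\R$ has a Lipschitz gradient and is strictly convex in each coordinate when the others are held fixed.
\end{basicassumption}

The objective need not be jointly convex. We call it \emph{separable} if $v(a)=\sum_iv_i(a_i)$.

\subsection{Equilibrium outcomes}

Given the signals, let $H$ be the space of square-integrable profiles $b$ such that each $b_i$ is a function of $\eta_i$. The orthogonal projection onto $H$ is $(Pz)_i=\E[z_i\mid\eta_i]$. A Bayes Nash equilibrium is a profile $a\in H$ with $P(Qa)=P\theta$. Its existence and uniqueness are standard \citep{ui16}, and we record them with an estimate.

\begin{lemma}\label{lem_eq}
For every square-integrable $z$, there is a unique $b\in H$ with $P(Qb)=Pz$. It is linear in $z$ and satisfies $\|b\|\le\|Pz\|/c$. The same holds with $Q^\top$ in place of $Q$.
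\end{lemma}

An \emph{outcome} is a square-integrable pair $(\theta,a)$ with $\theta\sim\mu$ that satisfies obedience:
\begin{equation}\label{obed}
\E[x_i\mid a_i]=0\quad\forall i\in[n],\qquad\text{where }x\equiv\theta-Qa .
\end{equation}
Every equilibrium gives an outcome, and every outcome is the equilibrium for the signals $\eta_i=a_i$. We identify outcomes that have the same law. Since \eqref{obed} is linear in that law, a mixture of optimal outcomes is optimal.

\begin{proposition}\label{prop_exist}
An optimal outcome exists.
\end{proposition}

\begin{example}
By \eqref{obed}, $\E u_i=q_{ii}\E[a_i^2]/2$. Welfare with positive weights $w_i$ thus corresponds to the separable objective $v(a)=\sum_iw_iq_{ii}a_i^2/2$. Similarly, a term $\theta_ia_i$ in an objective can be replaced by $a_i(Qa)_i$. The model therefore includes the personal-state environments of MU in which their transformed matrix $\tilde V$ has a positive diagonal.
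\end{example}

\begin{definition}
An outcome is \emph{state-identifiable} if $\theta$ is almost surely (a.s.) equal to a measurable function of $a$. It is \emph{noise-free} if $a$ is a.s.\ equal to a measurable function of $\theta$, and \emph{noisy} otherwise.
\end{definition}

\section{Main results}\label{sec_main}

Fix an outcome $(\theta,a)$. Apply Lemma~\ref{lem_eq} to $Q^\top$, the signals $\eta_i=a_i$, and $z=\nabla v(a)$. This yields Borel functions $\lambda_i$, unique up to null sets, such that $\lambda(a)=(\lambda_i(a_i))_{i\in[n]}$ is square-integrable and
\begin{equation}\label{adj}
\E[y_i\mid a_i]=0\quad\forall i\in[n],\qquad\text{where }y\equiv\nabla v(a)-Q^\top\lambda(a).
\end{equation}
We call them the \emph{multipliers} of the outcome. They allow us to compare an optimum with recommendations that some agents would disobey.

\begin{lemma}\label{lem_dev}
Let $(\theta,a)$ be optimal, with multipliers $\lambda$, and let $J\subseteq[n]$. Let $(\tilde\theta,\tilde a)$ be square-integrable with $\tilde\theta\sim\mu$, and put $\tilde x=\tilde\theta-Q\tilde a$. Suppose that $\E[\tilde x_i\mid\tilde a_i]=0$ for $i\in J$, and that $\tilde a_j$ has the law of $a_j$ for each $j\notin J$. Then
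\[
\E v(\tilde a)+\sum_{j\notin J}\E[\lambda_j(\tilde a_j)\tilde x_j]\le\E v(a).
\]
\end{lemma}

The designer can use the alternative recommendations with a small probability and tell only the agents in $J$ when she does so. The others cannot detect the switch, so the equilibrium adjusts only slightly. The sum in the lemma is the first-order value of that adjustment.

\begin{theorem}\label{thm_main}
Let $(\theta,a)$ be an optimal outcome, with multipliers $\lambda$.
\begin{enumerate}[\rm i).]
\item Each $\lambda_i$ is strictly increasing on a Borel set that contains $a_i$ a.s.
\item There are Borel functions $k_i:\R\to[0,\infty)$ such that, for every $i$,
\begin{equation}\label{opt}\tag{OPT}
\theta_i=\sum_jq_{ij}a_j+k_i(a_i)\Bigl[\sum_jq_{ji}\lambda_j(a_j)-\partial_iv(a)\Bigr]\quad\text{a.s.}
\end{equation}
\item There is a proper lower semicontinuous convex function $\phi:\R^n\to\R\cup\{+\infty\}$ such that $\lambda(a)\in\partial\phi(\theta)$ a.s.
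\end{enumerate}
\end{theorem}

To compare with MU, take a centered Gaussian prior and $v(a)=a^\top Va$. Their optimality condition reads $(\Lambda Q+Q^\top\Lambda-2V)a=\Lambda\theta$ for a diagonal matrix $\Lambda$. This is the case $\lambda_i(a_i)=\Lambda_{ii}a_i$ and $k_i=1/\Lambda_{ii}$ of \eqref{opt}.

Each part rules out one kind of improvement. If two recommendations to agent $i$ had multipliers in the wrong order, pooling them would be profitable. Condition \eqref{opt} says that $x_i=-k_i(a_i)y_i$. Here $x_i$ measures how agent $i$ would revise her action if she knew everything, and $y_i$ measures how the designer would like her to revise it. Information is withheld from the agent only when these two wishes are exactly opposed. Otherwise, splitting her message would be profitable. Part iii) rules out gains from rematching action profiles with states.

\section{Noise-freeness and state-identifiability}\label{sec_nfsi}

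The right-hand side of \eqref{opt} involves actions only, which proves the following.

\begin{corollary}\label{cor_si}
Every optimal outcome is state-identifiable. If $v$ is separable, then $\theta_i$ is a function of $a_i$ and the actions of the agents $j$ with $q_{ij}\ne0$ or $q_{ji}\ne0$.
\end{corollary}

The prior may be discrete, skewed or degenerate. In particular, a public signal can be optimal only if it reveals the state completely.

Noise-freeness depends on the directions in which the state varies continuously.

\begin{definition}
The prior is \emph{diffuse along} $u\ne0$ if the conditional law of $\theta$, given its projection onto $u^\perp$, is a.s.\ atomless. The \emph{diffuse subspace} $U(\mu)$ is the span of all such $u$.
\end{definition}

If $\mu$ has a density, then $U(\mu)=\R^n$. If $\theta=R\xi$ and the factors $\xi$ have a density, then $U(\mu)$ is the range of $R$. In particular, for a Gaussian prior it is the range of the covariance matrix. An atomless common state gives $U(\mu)=\R\1$. If $\theta_i$ includes an additive atomless shock that is independent of everything else, then $e_i\in U(\mu)$.

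\begin{theorem}\label{thm_full}
Suppose that $U(\mu)=\R^n$. Then the optimal outcome is unique and noise-free. The function $\phi$ of Theorem~\ref{thm_main} is differentiable $\mu$-almost everywhere, and
\[
a_i=\lambda_i^{-1}\bigl(\partial_i\phi(\theta)\bigr)\quad\text{a.s.},\quad\forall i\in[n].
\]
\end{theorem}

Together with Corollary~\ref{cor_si}, this says that the optimal policy is a change of coordinates. The designer applies an almost surely invertible map to the state and tells each agent one coordinate. Uniqueness also brings stability.

\begin{corollary}\label{cor_stable}
Suppose that the optimal outcome under $\mu$ is unique, and let $\mu^\ell\to\mu$ in $W_2$. Let $\pi^\ell$ be an outcome under $\mu^\ell$ whose value is within $o(1)$ of the optimum. Then $\pi^\ell$ converges in $W_2$ to the optimal outcome under $\mu$.
\end{corollary}

For example, if the prior is close to a nonsingular Gaussian one, every welfare-optimal outcome is close to the linear solution of MU.

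\section{Applications to network games}\label{sec_network}

We now allow any diffuse subspace. A \emph{signed network} is a symmetric matrix $G=[g_{ij}]$ with entries in $\{-1,0,1\}$ and zero diagonal. A link $ij$ is a \emph{complement} if $g_{ij}=1$ and a \emph{substitute} if $g_{ij}=-1$. The matrix $Q$ \emph{conforms} to $G$ if $\sgn q_{ij}=-g_{ij}$ for all $i\ne j$. The magnitudes of $q_{ij}$ and $q_{ji}$ may differ.

\subsection{Hidden modes}

\begin{definition}
Let $U\subseteq\R^n$ be a subspace. A nonzero vector $\tau\in\{-1,0,1\}^n$ with support $C$ is a \emph{hidden mode} of $(G,U)$ if the following hold.
\begin{enumerate}[({H}1)]
\item The links with $g_{ij}\tau_i\tau_j=1$ form a connected graph on $C$.
\item For each $i\notin C$, the numbers $g_{ij}\tau_j$, $j\in C$, are all zero or include both signs.
\item There is a vector $p\perp U$ with $\sgn p=\tau$.
\end{enumerate}
\end{definition}

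Condition (H1) holds the group together through links along which the movements reinforce each other. Condition (H2) allows the movements to cancel for each outsider. In Section~\ref{sec_ex}, $U=\R e_1$ and $(0,1,-1)$ is a hidden mode.

\begin{theorem}\label{thm_modes}
Suppose that $v$ is separable and $Q$ conforms to $G$. Let $(\theta,a)$ and $(\theta,a')$ be optimal outcomes defined on one probability space. Then the following holds a.s. For every connected component $C$ of the subnetwork induced by $\{i:a_i\ne a_i'\}$, the vector $\sgn (a-a')_C$ is a hidden mode of $(G,U(\mu))$.
\end{theorem}

Taking two draws from one optimal policy, the theorem describes its noise. Taking draws from two policies, it describes how they can differ. The next result shows that hidden modes are exactly the obstruction to noise-freeness. All quantifiers range over objects that satisfy the Basic Assumption.

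\begin{theorem}\label{thm_network}
Let $G$ be a connected signed network and $U\ne\{0\}$ a subspace of $\R^n$. Fix any covariance matrix $Z$ with range $U$. The following are equivalent.
\begin{enumerate}[\rm i).]
\item $(G,U)$ has no hidden mode.
\item For every $Q$ conforming to $G$, every separable objective, and every prior with $U(\mu)\supseteq U$, the optimal outcome is unique and noise-free.
\item Under the prior $N(0,Z)$, for every $Q$ conforming to $G$ and all positive welfare weights, every jointly Gaussian optimal outcome is noise-free.
\end{enumerate}
\end{theorem}

We say that $(G,U)$ \emph{excludes noise} when these conditions hold. The implication from iii) to ii) is the sense in which Gaussian priors are the worst case. If a network rules out noise for one Gaussian prior, it does so for all priors with the same diffuse subspace and all separable objectives.

\subsection{Which networks exclude noise?}

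We recall a definition from \citet{barioli10}. Color the agents in a set $F$ black and the rest white. Whenever a black agent has exactly one neighbor in some connected component of the white agents, that neighbor may be colored black. If everyone can be colored black in this way, $F$ is a \emph{positive semidefinite zero forcing set}.

\begin{corollary}\label{cor_network}
Let $G$ be a connected signed network.
\begin{enumerate}[\rm i).]
\item If all links are complements and $U$ contains a nonzero nonnegative vector, then $(G,U)$ excludes noise.
\item $(G,\R\1)$ excludes noise if and only if all links are complements.
\item Suppose that all links are substitutes, and let $f$ be any agent. Then $(G,\R e_f)$ excludes noise if and only if the network is bipartite.
\item Let $F\ne\emptyset$. Then $(G,\R^F)$ excludes noise for every assignment of signs to the links if and only if $F$ is a positive semidefinite zero forcing set.
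\end{enumerate}
\end{corollary}

Part ii) locates the source of the noise that MU find under common values (their Proposition 13). One substitute link is enough to produce it for some parameters. Without such a link it cannot occur when the common state is atomless.

Part iv) identifies the agents who must have their own shocks when the signs of the links are unknown. On a tree any one agent suffices, whereas a complete network needs $n-1$. In general, the minimum number is at least the tree-width of the network \citep{barioli13}, and hence at least its chromatic number minus one.

\section{Discussion}\label{sec_disc}

We close with three comments on the scope of the results.

\medskip
{\it Optimal versus indispensable noise.}
Theorem~\ref{thm_network} characterizes when noise is strictly harmful for all parameter values. If a hidden mode exists, we show that a noisy outcome is optimal for some link strengths and welfare weights. We do not claim that every optimum is then noisy, since the designer may be able to use part of the state as a randomizing device.

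\medskip
{\it Structure versus computation.}
Theorem~\ref{thm_main} gives necessary conditions. It does not provide the multipliers in closed form, and it does not compare the optimal value with the semidefinite bound of MU.

\medskip
{\it The remaining assumptions.}
Some convexity is needed, since no disclosure is uniquely optimal for $v(a)=-|a|^2$. Linear best responses are used throughout. Separability and the agreement of signs on each link are used only in Section~\ref{sec_network}. Thus Theorems~\ref{thm_main} and~\ref{thm_full} cover one-way links, but the network characterization does not.

\appendix
\section{Proofs}

\subsection*{Proofs of Lemma~\ref{lem_eq} and Proposition~\ref{prop_exist}}

Choose $\epsilon>0$ so small that $T=I-\epsilon Q$ has Euclidean operator norm $\rho<1$. A profile $b$ lies in $H$ and solves $P(Qb)=Pz$ if and only if it is a fixed point of $b\mapsto P(Tb+\epsilon z)$. This map is a contraction of $L^2$, which gives existence, uniqueness and linearity. Moreover, $c\|b\|^2\le\E[b^\top Qb]=\E[b^\top Pz]$. The same argument applies to $Q^\top$, and Lemma~\ref{lem_eq} follows.

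For compactness, we perturb the exponent as in \citet{meyers}. Choose $r>2$ with $n^{1/2-1/r}\rho<1$. The operator norm of $T$ on $\ell^r$ is at most this number, and $P$ does not increase the norm $\|b\|_r=(\sum_i\E|b_i|^r)^{1/r}$. Hence the fixed point satisfies $\|b\|_r\le C_0\|z\|_r$, where $C_0$ depends only on $Q$.

Split $\theta$ according to whether $|\theta|\le N$. In any outcome, we can then write $a=b+b'$ with
\[
\|b\|_r\le C_0N,\qquad\|b'\|\le\|\theta 1_{\{|\theta|>N\}}\|/c .
\]
So $|a|^2$ is uniformly integrable over all outcomes of all priors in a given $W_2$-compact set. These outcomes are therefore relatively compact in $W_2$.

Obedience is equivalent to $\E[f(a_i)x_i]=0$ for all $i$ and all bounded continuous $f$, and so it passes to $W_2$-limits. The value $\E v(a)$ is $W_2$-continuous because $v$ is continuous with at most quadratic growth. Thus the maximum is attained. \QED

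\subsection*{Proof of Lemma~\ref{lem_dev}}

For $t\in(0,1)$, let $R\in\{0,1\}$ equal $1$ with probability $t$. Let $(\vartheta,b)$ have the law of $(\theta,a)$ given $R=0$, and that of $(\tilde\theta,\tilde a)$ given $R=1$. Then $\vartheta\sim\mu$. Send $\eta_i=(b_i,R)$ to $i\in J$ and $\eta_j=b_j$ to $j\notin J$.

For $j\notin J$, the signal $b_j$ is independent of $R$. Writing $m_j(\tilde a_j)=\E[\tilde x_j\mid\tilde a_j]$, we obtain
\[
\E[(\vartheta-Qb)_j\mid\eta_j]=
\begin{cases}t\,m_j(b_j),&j\notin J,\\ 0,&j\in J.\end{cases}
\]
The equilibrium is $b+d$, where $d\in H$ solves $P(Qd)=P(\vartheta-Qb)$. By Lemma~\ref{lem_eq}, $\|d\|\le t\|\tilde x\|/c$.

Define $\ell\in H$ by $\ell_j=\lambda_j(b_j)$ for $j\notin J$ and $\ell_i=\lambda_i(b_i)1_{\{R=0\}}$ for $i\in J$. Then
\[
\E[\ell^\top Qd]=\E[\ell^\top P(\vartheta-Qb)]=t\sum_{j\notin J}\E[\lambda_j(\tilde a_j)\tilde x_j].
\]
Put $g=\nabla v(b)-Q^\top\ell$. Given $R=0$, the pair $(b,g)$ has the law of $(a,y)$, and each $d_i$ is a square-integrable function of $b_i$. So $\E[g^\top d\,1_{\{R=0\}}]=0$ by \eqref{adj}. Given $R=1$, the vector $g$ is square-integrable, with a law that does not depend on $t$. So $\|g1_{\{R=1\}}\|=O(t^{1/2})$, and hence $\E[g^\top d]=O(t^{3/2})$.

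Since $\nabla v$ is Lipschitz,
\begin{align*}
\E v(b+d)&=\E v(b)+\E[\ell^\top Qd]+\E[g^\top d]+O(t^2)\\
&=\E v(a)+t\Bigl(\E v(\tilde a)-\E v(a)+\sum_{j\notin J}\E[\lambda_j(\tilde a_j)\tilde x_j]\Bigr)+O(t^{3/2}).
\end{align*}
The left-hand side is at most $\E v(a)$ by optimality. Letting $t\downarrow0$ gives the claim. \QED

\subsection*{Proof of Theorem~\ref{thm_main}}

We first specialize Lemma~\ref{lem_dev} to a change in one agent's information.

\begin{lemma}\label{lem_one}
Let $(\theta,a)$ be optimal, let $i\in[n]$, and let $\calF$ be a $\sigma$-field on an extension of the probability space. Put $\delta=\E[a_i+x_i/q_{ii}\mid\calF]-a_i$. Then either $\delta=0$ a.s., or
\[
\E\bigl[(q_{ii}\lambda_i(a_i)+y_i)\delta\bigr]<0 .
\]
\end{lemma}

\begin{proof}
Let $\tilde\theta=\theta$ and $\tilde a=a+\delta e_i$, so that $\tilde x_j=x_j-q_{ji}\delta$ for all $j$. The action $\tilde a_i$ is $\calF$-measurable and $\E[\tilde x_i\mid\calF]=0$. Lemma~\ref{lem_dev} with $J=\{i\}$ and \eqref{obed} give
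\[
\E\Bigl[v(a+\delta e_i)-v(a)-\delta\sum_{j\ne i}q_{ji}\lambda_j(a_j)\Bigr]\le0 .
\]
We have $v(a+\delta e_i)-v(a)\ge\delta\,\partial_iv(a)$, with strict inequality where $\delta\ne0$. Finally, $\partial_iv(a)-\sum_{j\ne i}q_{ji}\lambda_j(a_j)=q_{ii}\lambda_i(a_i)+y_i$.
\end{proof}

{\it Part i).}
Let $s$ have the law of $a_i$ and be independent of $(\theta,a)$. Consider the event
\[
D=\bigl\{a_i\ne s,\ (a_i-s)(\lambda_i(a_i)-\lambda_i(s))\le0\bigr\},
\]
which is symmetric in $a_i$ and $s$. Let $\calF$ reveal whether $D$ occurs, together with the unordered pair $\{a_i,s\}$ on $D$ and the ordered pair off $D$. Then $\E[x_i\mid\calF]=0$, and exchangeability gives $\delta=1_D(s-a_i)/2$. By \eqref{adj}, $\E[y_i\delta]=0$. By exchangeability again,
\[
\E[\lambda_i(a_i)\delta]=-\tfrac14\E\bigl[1_D(a_i-s)(\lambda_i(a_i)-\lambda_i(s))\bigr]\ge0 .
\]
Lemma~\ref{lem_one} yields $\delta=0$ a.s., so $D$ is null.

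Let $\Gamma$ be the support of the law of $(a_i,\lambda_i(a_i))$. If two points of $\Gamma$ were strictly oppositely ordered in the two coordinates, their neighborhoods would give $D$ positive probability. So $\lambda_i$ is nondecreasing on the Borel set $S=\{r:(r,\lambda_i(r))\in\Gamma\}$, which contains $a_i$ a.s. At most countably many level sets of $\lambda_i|_S$ have more than one point. Since $D$ is null, the law of $a_i$ restricted to any of them is zero or concentrated at one point. Deleting a null set from each makes $\lambda_i$ strictly increasing.

\medskip
{\it Part ii).}
Let $z=(x_i,y_i)^\top$, so that $\E[z\mid a_i]=0$. We claim that for every bounded measurable function $h$ of $(\theta,a)$,
\begin{equation}\label{split}
\E[hx_i\mid a_i]=0\ \text{ a.s.}\qquad\text{or}\qquad
\E\bigl[\E[hx_i\mid a_i]\,\E[hy_i\mid a_i]\bigr]<0 .
\end{equation}
After centering and scaling, we may assume that $\E[h\mid a_i]=0$ and $|h|\le1$. Draw $\xi\in\{-1,1\}$ with $\E[\xi\mid\theta,a]=h$. Then $\xi$ is uniform and independent of $a_i$, and Bayes' rule gives $\E[z\mid a_i,\xi]=\xi\,\E[hz\mid a_i]$. For $\calF=\sigma(a_i,\xi)$, we get $\delta=\xi\,\E[hx_i\mid a_i]/q_{ii}$ and $\E[\lambda_i(a_i)\delta]=0$. Lemma~\ref{lem_one} now gives \eqref{split}.

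Define the positive semidefinite $2\times2$ matrix
\[
M=M(a_i)=\E\Bigl[\frac{zz^\top}{1+|z|}\Bigm|a_i\Bigr].
\]
For a bounded measurable $\gamma=\gamma(a_i)\in\R^2$, the function $h=\gamma^\top z/(1+|z|)$ is bounded, and $\E[hz\mid a_i]=M\gamma$. We make two choices of $\gamma$.

First, take $\gamma=(M_{22},-M_{12})^\top/(1+M_{11}+M_{22})$. The second entry of $M\gamma$ is zero, and the first is a positive multiple of $\det M$. By \eqref{split}, $\det M=0$ a.s. Second, take $\gamma=1_{\{M_{12}\ge0\}}(1,0)^\top$. By \eqref{split}, $M_{11}=0$ a.s.\ on $\{M_{12}\ge0\}$.

Set $k_i=-M_{11}/M_{12}$ where $M_{12}<0$, and $k_i=0$ elsewhere. Then $k_i\ge0$, and in both cases
\[
\E\Bigl[\frac{(x_i+k_iy_i)^2}{1+|z|}\Bigm|a_i\Bigr]=M_{11}+2k_iM_{12}+k_i^2M_{22}=0\quad\text{a.s.}
\]
Thus $x_i=-k_i(a_i)y_i$ a.s., which is \eqref{opt}.

\medskip
{\it Part iii).}
By part i), any coupling of $\mu$ with the law of $\lambda(a)$ can be written as $(\tilde\theta,\lambda(\tilde a))$, where $\tilde a$ has the law of $a$. Lemma~\ref{lem_dev} with $J=\emptyset$ and \eqref{obed} give
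\[
\E[\lambda(\tilde a)^\top\tilde\theta]\le\E[\lambda(a)^\top Qa]=\E[\lambda(a)^\top\theta].
\]
We now use the Knott--Smith criterion \citep[Theorem 2.12]{villani}. It states that a coupling of two laws with finite second moments maximizes the expected inner product if and only if it is concentrated on the graph of the subdifferential of a proper lower semicontinuous convex function. This gives $\phi$. \QED

\subsection*{Proof of Theorem~\ref{thm_full}}

\begin{lemma}\label{lem_diff}
Let $\phi$ be proper, lower semicontinuous and convex. For $\mu$-almost every $\theta$, all $p,p'\in\partial\phi(\theta)$ satisfy $p-p'\perp U(\mu)$.
\end{lemma}

\begin{proof}
Let $\mu$ be diffuse along $u$. Let $N_u$ be the set of $\theta$ at which the interval $u^\top\partial\phi(\theta)$ has more than one point. Since the graph of $\partial\phi$ is closed, $N_u$ is a countable union of compact sets. By monotonicity of $\partial\phi$, the intervals at distinct points of a line parallel to $u$ have disjoint interiors. So $N_u$ meets each such line in a countable set, and $\mu(N_u)=0$. Apply this to finitely many directions that span $U(\mu)$.
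\end{proof}

If $U(\mu)=\R^n$, Lemma~\ref{lem_diff} and Theorem~\ref{thm_main} give $\partial\phi(\theta)=\{\lambda(a)\}$ a.s. A convex function on $\R^n$ is differentiable wherever it has exactly one subgradient. Inverting each $\lambda_i$ gives the formula, so every optimal outcome is noise-free. The equal mixture of two optimal outcomes is optimal, hence noise-free. Their two maps must therefore agree $\mu$-almost everywhere. \QED

\subsection*{Proof of Corollary~\ref{cor_stable}}

Let $(\theta,a)$ be optimal under $\mu$, and couple it with $\theta^\ell\sim\mu^\ell$ so that $\|\theta^\ell-\theta\|\to0$. With the signals $\eta_i=a_i$, the equilibrium $a^\ell$ for the state $\theta^\ell$ satisfies $\|a^\ell-a\|\le\|\theta^\ell-\theta\|/c$. So the lower limit of the optimal values under $\mu^\ell$ is at least $\E v(a)$.

By the proof of Proposition~\ref{prop_exist}, the sequence $(\pi^\ell)$ is relatively compact in $W_2$. Each limit point is an outcome under $\mu$ with value at least $\E v(a)$, and is thus the unique optimum. \QED

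\subsection*{Proof of Theorem~\ref{thm_modes}}

Mixtures of optimal outcomes are optimal, and the negative of a hidden mode is a hidden mode. After exchanging $a$ and $a'$ according to an independent fair coin, we may therefore assume that $(\theta,a,a')$ and $(\theta,a',a)$ have the same law. Let $\lambda$ be the multipliers of $(\theta,a)$, and put
\[
\Delta=a-a',\qquad\Delta^\lambda=\lambda(a)-\lambda(a').
\]
By Theorem~\ref{thm_main}, $\sgn\Delta=\sgn\Delta^\lambda$ a.s. Denote this sign vector by $\tau$.

Fix $C\subseteq[n]$ and an event $B$ that is determined by $(\theta,a,a')$ and is symmetric in $a$ and $a'$. Define
\[
\hat a=a-1_B\Delta,\qquad b=a-1_B\Delta_C .
\]
By symmetry, $(\theta,\hat a)$ has the law of $(\theta,a)$. The profile $b$ agrees with $\hat a$ on $C$ and with $a$ off $C$. Hence $(\theta,b_i)$ has the law of $(\theta,a_i)$ for each $i$, and $\E v(b)=\E v(a)$ by separability.

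\medskip
{\it Condition (H1).}
Lemma~\ref{lem_dev} with $J=\emptyset$ gives
\[
0\ge\E[\lambda(b)^\top(\theta-Qb)]=\sum_{i,j}q_{ij}\E[\lambda_i(a_i)a_j-\lambda_i(b_i)b_j].
\]
The expectation on the right is zero if $i$ and $j$ are both in $C$ or both outside it. If exactly one is in $C$, it equals $\frac12\E[1_B\Delta^\lambda_i\Delta_j]$ by symmetry. Thus $\E[1_BL_C]\le0$, where
\[
L_C=\sum_{i\in C,\,j\notin C}\bigl(q_{ij}\Delta_i^\lambda\Delta_j+q_{ji}\Delta_j^\lambda\Delta_i\bigr).
\]
Since $L_C$ is symmetric in $a$ and $a'$, we may take $B=\{L_C>0\}$. It follows that a.s.\ $L_C\le0$ for all $C$.

The summand of $L_C$ indexed by $(i,j)$ has sign $-g_{ij}\tau_i\tau_j$. Suppose that a component $C$ of $\{i:\tau_i\ne0\}$ violates (H1). Then there is a nonempty proper subset $C'\subset C$ such that every link from $C'$ to $C\setminus C'$ has $g_{ij}\tau_i\tau_j=-1$. At least one such link exists, and links leaving $C$ contribute zero. So $L_{C'}>0$, which happens with probability zero.

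\medskip
{\it Conditions (H2) and (H3).}
Fix $C$ again. Let $\partial C$ be the set of agents outside $C$ with a neighbor in $C$, and take $B=\{\Delta_j=0\ \forall j\in\partial C\}$. Now $b$ agrees with $\hat a$ on $C\cup\partial C$ and with $a$ off $C$. Every link has both ends in one of these two sets. Hence $(\theta,b_i,b_j)$ has the law of $(\theta,a_i,a_j)$ whenever $i=j$ or $g_{ij}\ne0$.

Because $v$ is separable, \eqref{obed} and \eqref{adj} depend only on the laws of these triples. So $(\theta,b)$ is an optimal outcome with multipliers $\lambda$, and so is its equal mixture with $(\theta,a)$. Apply Theorem~\ref{thm_main} to that mixture. We obtain functions $k_i$ and $\phi$ for which parts ii) and iii) hold a.s.\ for both $(\theta,a)$ and $(\theta,b)$.

For $i\notin C$ we have $a_i=b_i$ and $\partial_iv(a)=\partial_iv(b)$. Subtracting the two instances of \eqref{opt} gives
\[
\sum_{j\in C}\bigl(q_{ij}\Delta_j+k_i(a_i)q_{ji}\Delta_j^\lambda\bigr)=0\quad\text{a.s.\ on }B .
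\]
As $k_i\ge0$, the $j$-th summand has sign $-g_{ij}\tau_j$. This gives (H2) for $\tau_C$.

Next, $\lambda(a)$ and $\lambda(b)$ both lie in $\partial\phi(\theta)$. On $B$ their difference is $\Delta^\lambda_C$, which has sign vector $\tau_C$. By Lemma~\ref{lem_diff}, it is a.s.\ orthogonal to $U(\mu)$. This gives (H3).

There are finitely many sets $C$, and $B$ occurs whenever $C$ is a component of $\{i:\tau_i\ne0\}$. The theorem follows. \QED

\subsection*{Proof of Theorem~\ref{thm_network}}

Assume i), and let $U(\mu)\supseteq U$. Then $(G,U(\mu))$ has no hidden mode either. Couple any two optimal outcomes so that $a$ and $a'$ are independent given $\theta$. Theorem~\ref{thm_modes} gives $a=a'$ a.s. So their conditional laws given $\theta$ are a.s.\ the same point mass, which proves ii). Since $N(0,Z)$ has diffuse subspace $U$, ii) implies iii).

It remains to show that a hidden mode contradicts iii). Let $\tau$ be one, with support $C$, and let $p\perp U$ have sign vector $\tau$. Put $O=[n]\setminus C$ and fix $u\in U\setminus\{0\}$.

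\medskip
{\it Step 1. There is a symmetric positive semidefinite matrix $A$ with kernel $\R p$, with $\sgn A_{ij}=-g_{ij}$ for $i\ne j$, and with $u\notin A\R^O$.}

Define the block $A_{CC}$ by the quadratic form
\[
\sum_{\text{links }ij\text{ in }C}\beta_{ij}\Bigl(\frac{z_i}{p_i}-\frac{z_j}{p_j}\Bigr)^2,
\]
where $\beta_{ij}=1$ if $g_{ij}\tau_i\tau_j=1$, and $\beta_{ij}=-\epsilon$ otherwise. Its off-diagonal entries have the required signs. By (H1), for small $\epsilon>0$ it is positive semidefinite with kernel $\R p$.

For $i\in O$, condition (H2) lets us choose entries $A_{ij}=A_{ji}$, $j\in C$, with the required signs and with $\sum_{j\in C}A_{ij}p_j=0$. Within $O$, put $A_{ij}=-g_{ij}$ for $i\ne j$, and $A_{ii}=N$. Then $Ap=0$. For large $N$, a Schur complement shows that $A$ is positive definite on $p^\perp=(p^\perp\cap\R^C)\oplus\R^O$.

If $O=\emptyset$, the step is complete. Otherwise, $u\notin A\R^O$ means that $u_C\ne A_{CO}A_{OO}^{-1}u_O$. If $u_C\ne0$, this holds for large $N$.

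Suppose that $u_C=0$. Take a shortest path $i_0,\ldots,i_r$ from the support of $u$ to $\partial C$, possibly with $r=0$. It lies in $O$, and only $i_0$ is in the support of $u$. Keep the entries on the links of this path and on the links from $i_r$ to $C$. Multiply all other off-diagonal entries that have an index in $O$ by $t\in[0,1]$. This preserves $Ap=0$, and one large $N$ ensures positive definiteness on $p^\perp$ for all $t$. At $t=0$,
\[
A_{CO}A_{OO}^{-1}u_O=A_{Ci_r}\,(A_{OO}^{-1})_{i_ri_0}\,u_{i_0}\ne0 .
\]
Indeed, the block on the path is tridiagonal with nonzero off-diagonal entries, so the corner entry of its inverse is nonzero. Any sufficiently small $t>0$ now gives the required matrix.

\medskip
{\it Step 2. The recommendations.}

Let $\theta\sim N(0,Z)$, let $\zeta$ be an independent standard normal variable, and put
\[
a=A^+\theta+\zeta p,
\]
where $A^+$ is the pseudoinverse. Since $U\subseteq p^\perp$, we have $Aa=\theta$. Let $X=\Var[a]$ and $I_+=\{i:X_{ii}>0\}$. We claim that
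\begin{equation}\label{pos}
\E[a_S^\top Aa_S]>0\quad\text{for every nonempty }S\subseteq I_+ .
\end{equation}
Otherwise $a_S\in\R p$ a.s. The support of $a_S$ is a.s.\ exactly $S$, so $S=C$. Then $\theta=Aa_O$ a.s., which gives $U\subseteq A\R^O$ and contradicts Step 1.

\medskip
{\it Step 3. The game and the weights.}

Let $\mathcal K$ be the compact convex set of skew-symmetric matrices $K$ with $|K_{ij}|\le|A_{ij}|$. Given a probability vector $\omega$ supported in $I_+$, choose $K_{ij}=\sgn(\omega_i-\omega_j)A_{ij}$ and put $S_t=\{i:\omega_i>t\}$. By \eqref{pos},
\[
\sum_i\omega_i\bigl((A-K)X\bigr)_{ii}
=\sum_{i,j}\min\{\omega_i,\omega_j\}A_{ij}X_{ij}
=\int_0^1\E[a_{S_t}^\top Aa_{S_t}]\,dt>0 .
\]
The minimax theorem gives a single $K\in\mathcal K$ with $((A-K)X)_{ii}>0$ for all $i\in I_+$. Shrinking $K$ slightly, we may assume that $|K_{ij}|<|A_{ij}|$ on every link.

Let $V$ be diagonal, with $V_{ii}=((A-K)X)_{ii}/X_{ii}$ for $i\in I_+$ and $V_{ii}=1$ otherwise. Set
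\[
Q=\tfrac12(A+V+K),\qquad v(b)=b^\top Vb .
\]
Then $Q$ conforms to $G$, and $Q+Q^\top=A+V$ is positive definite. The objective is welfare with the positive weights $w_i=2V_{ii}/q_{ii}$.

\medskip
{\it Step 4. Obedience and optimality.}

We have $x=\theta-Qa=\frac12(A-K-V)a$, so $\E[x_ia_i]=0$ for all $i$ by the choice of $V$. These variables are centered and jointly Gaussian, so \eqref{obed} holds. For any outcome $(\theta,b)$, obedience gives
\begin{align*}
\E v(b)&=\E[b^\top Vb+2b^\top(\theta-Qb)]=\E[2b^\top\theta-b^\top Ab]\\
&=\E[\theta^\top A^+\theta]-\E\bigl[(b-A^+\theta)^\top A(b-A^+\theta)\bigr].
\end{align*}
The last expectation is nonnegative and vanishes for $b=a$. Thus $(\theta,a)$ is optimal, jointly Gaussian and noisy, contrary to iii). \QED

\subsection*{Proof of Corollary~\ref{cor_network}}

{\it Part i).}
By (H1), a hidden mode is constant on its support. By (H2) and connectedness, its support is $[n]$. A vector whose entries all have the same strict sign is not orthogonal to a nonzero nonnegative vector, so (H3) fails.

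\medskip
{\it Part ii).}
Sufficiency follows from part i). If some link is a substitute, take a spanning tree that contains it. Choose $\tau\in\{-1,1\}^n$ with $g_{ij}\tau_i\tau_j=1$ on the tree. Then (H1) holds and (H2) is vacuous. Since $\tau$ has both signs, some vector with these signs sums to zero, which is (H3).

\medskip
{\it Part iii).}
Here (H3) says that $\tau_f=0$. Suppose that the network is bipartite. By (H1), a hidden mode is positive on one side of the bipartition and negative on the other, wherever it is nonzero. An outside neighbor would see only one sign. So (H2) and connectedness force full support, contradicting $\tau_f=0$.

Suppose that the network is not bipartite. Take a maximal two-connected subgraph that contains an odd cycle, and let $o$ be its vertex closest to $f$. Then $o$ lies on an odd cycle in this subgraph. To see this when $o$ is off the given cycle, join it to the cycle by two paths that meet only at $o$, and use the arc of the appropriate parity.

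Deleting $o$ from that odd cycle leaves a path with an even number of vertices. Let $C$ be the component of the network without $o$ that contains this path. Either $f=o$ or $o$ separates $f$ from the path, so $f\notin C$. Extend the path to a spanning tree of $C$. Let $\tau$ alternate in sign along the tree and vanish off $C$. The only outside neighbor of $C$ is $o$, who sees opposite signs at the two ends of the path. Hence $\tau$ is a hidden mode.

\medskip
{\it Part iv).}
Here (H3) says that the support $C$ avoids $F$. Suppose that a hidden mode exists for some assignment of signs. While all of $C$ is white, it lies in one white component by (H1). By (H2), every outside neighbor of $C$ has at least two neighbors in $C$. So no member of $C$ can be the first to turn black, and $F$ is not a forcing set.

Conversely, suppose that the coloring stops with a white component $C$. Each outside neighbor of $C$ is black and has at least two neighbors in $C$. Make all links within $C$ complements, and give each outside neighbor at least one link of each sign into $C$. Then $\1_C$ is a hidden mode. \QED

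\end{document}
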